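# One Tree for Many Objectives: Derandomizing Tree Embeddings at Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A random tree can preserve all distances of a metric in expectation, and a single tree can preserve one prescribed weighted sum of distances. We ask how many such sums a single tree can preserve. Averaging handles $r$ sums by multiplying the distortion by $r$. We show that the price is only additive.

Given a finite metric, a random dominating tree and $r$ nonnegative weighted sums, we construct one dominating tree on which each sum is at most a constant times its expected value plus $O(r)$ times its original value. We also show that every connected $n$-vertex graph has a spanning tree preserving $r$ sums within $O(r+\log n)$, which is optimal for $r\le n$. Both trees can be found in deterministic polynomial time, the first from an explicitly listed distribution. The existence statements extend to all nonnegative sums in an $r$-dimensional linear space.

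## 1 Introduction

Probabilistic tree embeddings, introduced by Bartal [4], replace a metric by a random tree in which every distance has small expected stretch. The optimal bound is $O(\log n)$ [10], and Hajiaghayi [13] recently achieved it with spanning trees. No single tree gives such a guarantee for all pairs [18]. Charikar, Chekuri, Goel and Guha [7] observed that an algorithm often needs to preserve just one linear combination of distances, and that one deterministically built tree can do this. We determine what happens between one linear combination and all of them.

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, positive edge lengths $c$ and shortest path metric $d$. A *dominating tree* is a weighted tree $T$ whose nodes include $V$, with $d_T\ge d$. An *objective* is a nonnegative function $x$ on pairs of vertices. Put
$$\mathsf{cost}_x(T)=\sum_{\{u,v\}}x(u,v)\,d_T(u,v),$$
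and define $\mathsf{cost}_x(G)$ likewise using $d$. The *ratio* of $T$ on $x$ is $\mathsf{cost}_x(T)/\mathsf{cost}_x(G)$.

Given $r$ objectives, one can normalize them and build a tree for their sum. This gives ratio $O(r\log n)$ on each, the best bound we know from earlier work. The same product appears when regions are grown under $r$ weight functions [17]. Similarly, any random tree has an outcome on which each objective costs at most $r$ times its expectation. We replace these products by sums.

**Theorem 1.1** *Let $U$ be a random dominating tree with finite support, and let $X$ be a linear space of functions on pairs, of dimension at most $r$. There is one dominating tree $T$ such that every objective $x\in X$ satisfies*
$$\mathsf{cost}_x(T)=O\big(\mathbf E\,\mathsf{cost}_x(U)+r\cdot\mathsf{cost}_x(G)\big).$$
*If $U$ always induces an ultrametric on $V$, so does $T$. For a list of $r$ objectives and an explicitly listed distribution, such a tree can be found in deterministic polynomial time.*

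In particular, a metric that embeds with expected stretch $\gamma$ admits ratio $O(\gamma+r)$ on any $r$ objectives. The tree $T$ is assembled from pieces of many outcomes of $U$.

**Theorem 1.2** *For $X$ as above, $G$ has a spanning tree with ratio $O(r+\log n)$ on every objective in $X$. Given objectives $x_1,\dots,x_r$ and positive numbers $\alpha_i$ with $\sum_i1/\alpha_i\le1$, a spanning tree with ratio $O(\alpha_i+\log n)$ on each $x_i$ can be found in deterministic polynomial time.*

**Theorem 1.3** *Let $n\ge3r$. Suppose every $n$-vertex graph with $r$ objectives has a dominating tree with ratio at most $\alpha_i$ on the $i$th objective, for all $i$. Then $\sum_i1/\alpha_i\le3$, and every $\alpha_i$ is $\Omega(\log n)$.*

A minimum spanning tree has ratio at most $n-1$ on every objective. The worst-case ratio for $r$ objectives is therefore $\Theta(\min\{r,n\}+\log n)$. Up to a constant factor, $\log n$ objectives cost no more than one.

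The bound for $r=1$ in Theorem 1.2 is Hajiaghayi's. The condition on reciprocals was found by Elkin, Filtser and Neiman [9] for prioritized distortion, where the guarantees concern individual pairs rather than arbitrary weighted sums.

### The General Paradigm

Both constructions have the same outline.

1. Give each vertex a mass, measuring the share of the objectives carried by its edges.
2. Cut the heavy clusters so that the *squares* of the normalized costs of the cuts sum to a constant.
3. Complete the light clusters with a construction for one objective.
4. Before each step, merge the objectives into one, weighting each by its excess over an allowance.

Step 4 is Blackwell's approachability strategy [6]. Step 2 uses region growing [11] with a rate that depends on the mass, as in Seymour [19]. Cuts costing the square root of the separated mass appear in [1], and charging cuts to local growth around a well-chosen ball follows Bartal [5]. For Theorem 1.1, step 3 takes clusters from different partitions, as Kleinberg and Tardos [14] do. For Theorem 1.2 we use the petals of Abraham and Neiman [2].

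### Applications

Theorem 1.2 gives an $O(r+\log n)$ approximation for communication spanning trees with $r$ classes of traffic. In the metric case, Theorem 1.1 turns any $\gamma$-approximation for one class into an $O(\gamma+r)$-approximation for $r$ classes.

Section 2 develops the common tools. Sections 3 and 4 construct the trees and prove the lower bounds. Section 5 gives the applications.

## 2 Balancing many objectives

For Theorem 1.1 we take $G$ complete, with $c=d$. For Theorem 1.2 we route each pair along a fixed shortest path. This map is linear, preserves $\mathsf{cost}_x(G)$ and does not decrease $\mathsf{cost}_x(T)$. So in both cases objectives are functions on $E$, of value $\sum_ex(e)c(e)$ in $G$.

Write $\mathrm{str}_T(e)=d_T(e)/c(e)$. For functions on $E$, write $\omega\cdot s=\sum_e\omega(e)s(e)$. Norms are Euclidean.

Fix vectors $a_e\in\mathbb R^r$ and numbers $\mu(e)\ge\|a_e\|$ with $\sum_e\mu(e)\le1$. Fix a closed convex cone $K$ such that $\langle g,a_e\rangle\ge0$ for all $g\in K$ and $e\in E$.

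**Theorem 2.1** *In each of the following cases there is a tree $T$ such that, for all $g\in K$,*
$$\sum_e\langle g,a_e\rangle\,\mathrm{str}_T(e)=O\Big(\sum_e\langle g,a_e\rangle L(e)+\|g\|\Big).\tag{1}$$

*(a) $T$ is dominating and $L(e)=\bar s(e)+\ln\kappa$, where $\bar s(e)=\mathbf E\,\mathrm{str}_U(e)$ and $\kappa=\max\{1,\mu\cdot\bar s\}$. It is an ultrametric if $U$ always is.*

*(b) $T$ is a spanning tree and $L(e)=\ln n$.*

**Proof of Theorems 1.1 and 1.2:** For a list of nonzero objectives, let $\mu_i(e)=x_i(e)c(e)/\mathsf{cost}_{x_i}(G)$. Take
$$a_e=(\mu_i(e)/\alpha_i)_{i\le r},\qquad \mu=\sum_i\mu_i/\alpha_i,$$
and let $K$ be the nonnegative orthant. Applied to the $i$th unit vector, (1) bounds the ratio on $x_i$ by $O(\mu_i\cdot L+\alpha_i)$. This is the bound of Theorem 1.2. For Theorem 1.1 choose $\alpha_i=r+\mu_i\cdot\bar s$, so that $\kappa\le r$.

For a space $X$ we use a theorem of Lewis [16]. Every subspace of $\mathbb R^E$ has a basis whose evaluation vectors $\varphi(e)$ satisfy $\sum_e\varphi(e)\varphi(e)^{\mathsf T}/\|\varphi(e)\|=I$, with zero vectors omitted. For dimension at most $r$, taking the trace and the quadratic form gives
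$$\sum_e\|\varphi(e)\|\le r,\qquad \|g\|\le\sum_e|\langle g,\varphi(e)\rangle|.$$
Apply this to the functions $x(e)c(e)(r+\bar s(e))$ with $x\in X$, reading $\bar s=0$ in case (b). Take $a_e=\varphi(e)/(r+\bar s(e))$, $\mu(e)=\|a_e\|$ and the largest admissible $K$. Then $\sum_e\mu(e)\le1$ and $\kappa\le r$. Each objective $x\in X$ has a vector $g\in K$ with $\langle g,a_e\rangle=x(e)c(e)$ and $\|g\|\le\sum_ex(e)c(e)(r+\bar s(e))$. Substitute this in (1). □

Our trees are built in *steps*. A step is declared heavy or light, and then receives weights $\omega\ge0$ on $E$. It produces a *cost* $s\ge0$ and an *allowance* $b\ge0$, both functions on $E$, with $\omega\cdot s\le\omega\cdot b$. Let $s^*$ and $b^*$ be their totals over all steps.

**Lemma 2.1** *Suppose that for some $N\ge4$ the following hold, whatever weights are supplied.*

*(H) The sum of $(\mu\cdot(s+b))^2$ over the heavy steps is $O(1)$.*

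*(L) Each light step has $\mu\cdot b\le N^{-3}$, and the sum of $\mu\cdot b$ over the light steps is at most $N$.*

*Then the weights can be chosen so that $\sum_e\langle g,a_e\rangle(s^*(e)-b^*(e))\le O(\|g\|)$ for all $g\in K$.*

**Proof:** Let $z$ be the sum of $\sum_ea_e(s(e)-b(e))$ over the steps so far. Let $p$ be the point of $K$ nearest to $z$, and put $\Phi=1+\|p\|^2$. Projection onto a cone satisfies $\langle g,z-p\rangle\le0$ for $g\in K$, and $\|p\|=\max\{\langle g,z\rangle:g\in K,\ \|g\|\le1\}$. It therefore suffices to keep $\Phi$ bounded.

The same facts show that after adding $\zeta$ to $z$, the new projection has norm at most $\|p+\zeta\|$. With $\nu(e)=\langle p,a_e\rangle\ge0$, a step thus increases $\Phi$ by at most
$$2\,\nu\cdot(s-b)+(\mu\cdot(s+b))^2.\tag{2}$$
To a heavy step we supply $\omega=\nu$. The first term of (2) is then nonpositive.

To a light step we supply $\omega=\nu+\lambda\mu$, where $\lambda=\Phi/N$. Put $\beta=\mu\cdot b$. Since $\nu\le\|p\|\mu\le(N\lambda/2)\mu$, we have
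$$\lambda\,\mu\cdot s\le\omega\cdot s\le\omega\cdot b\le(N/2+1)\lambda\beta.$$
Hence $\mu\cdot(s+b)\le N\beta$. Also $\nu\cdot(s-b)\le\lambda\beta$. So the new value of $\Phi$ is at most $(1+2\beta/N)\Phi+N^2\beta^2$.

By (L), the factors $1+2\beta/N$ have product at most $e^2$, and the terms $N^2\beta^2$ sum to at most $1$. Together with (H), this gives $\Phi=O(1)$. □

To prove Theorem 2.1 we need steps satisfying (H) and (L), with $\mathrm{str}_T=O(s^*)$ and $b^*=O(L)$. The next lemma supplies heavy steps. It applies to any vertex masses with $m(v)\ge\sum_{e\ni v}\mu(e)$.

Let $Y\subseteq V$ and $h>0$. Let $F:Y\to\mathbb R$ satisfy $|F(u)-F(v)|\le c(uv)$ on the edges inside $Y$. Put $W_t=\{F\le t\}$, suppose $m(W_0)\ge y_0m(Y)>0$, and set
$$\rho(y)=\min\{1+\ln(1/y_0),\ y^{-1/4}\}.$$
For a threshold $t$, write $W=W_t$ and $y=m(W)/m(Y)$. The *charge* $q(u)$ is $\rho(y)+y$ for $u\in W$, and $y$ for $u\in Y\setminus W$. For an edge $e=uv$ inside $Y$, let $b(e)=24\max\{q(u),q(v)\}$, and let $s(e)=h/c(e)$ if $W$ cuts $e$. All other values of $s$ and $b$ are zero.

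**Lemma 2.2** *For every $\omega\ge0$ there is $t\in(0,h)$ with $\omega\cdot s\le\omega\cdot b$ and $(\mu\cdot(s+b))^2=O(m(W)m(Y))$.*

**Proof:** Rescale so that $h=1$ and $\omega$ has total weight $1$ inside $Y$; zero weights are trivial. Let $I(t)$ be the integral of $\omega\cdot s$ from $0$ to $t$. An edge $e$ is cut on an interval of length at most $c(e)$. So $I(t)$ is at most the weight of the edges inside $Y$ that touch $W_t$.

Define $\psi(v)=y_0$ for $v<y_0^2$, and $\psi(v)=v\rho(\sqrt v)$ otherwise. Then
$$\int_0^1\frac{I'(t)}{\psi(I(t))}\,dt\le\int_0^1\frac{dv}{\psi(v)}=y_0+2\int_{y_0}^1\frac{dy}{y\rho(y)}\le1+2(1+4)=11.$$
Thus $\omega\cdot s\le24\psi(I(t))$ outside a set of measure less than $1/2$. If $I(t)\ge y^2$, then $\psi(I(t))\le\rho(y)I(t)$. Otherwise $\psi(I(t))\le y$. In both cases $24\psi(I(t))\le\omega\cdot b$.

The same argument applies to $\mu$, so some $t$ works for both weights. For this $t$,
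$$\mu\cdot s\le\mu\cdot b\le24(\rho(y)y+y)m(Y)\le48\sqrt y\,m(Y).\qquad\square$$

**Remark 1** Every choice below is among polynomially many vertices, threshold sets, listed trees, offsets or pieces. Logarithms and roots may be replaced by rational estimates within a factor of two, which changes only constants. Projection onto the orthant takes positive parts. This gives the running times claimed for lists of objectives.

## 3 Deterministic construction of dominating trees

We prove Theorem 2.1(a). Put
$$N=65\kappa,\qquad\theta=N^{-4},\qquad m(v)=\sum_{e\ni v}\mu(e)\big(1+\bar s(e)/\kappa\big).$$
Then $m(V)\le4$. We start with the single cluster $V$.

For a cluster $Y$ with at least two points, let $\Delta$ be its diameter and $M$ its mass. Write $B_Y(u,t)$ for closed balls in $Y$. Choose $v$ maximizing $m(B_Y(v,\Delta/16))$, and call the maximum $M_0$. The cluster is *heavy* if $M_0\ge\theta$, and *light* otherwise.

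### 3.1 Splitting a heavy cluster

Take $F(u)=d(v,u)-\Delta/8$ and $h=\Delta/8$. We split $Y$ into the clusters $S=W_t$ and $Y\setminus S$, for some $t\in(0,h)$. The ball $S$ has diameter at most $\Delta/2$.

**Case 1: $M_0\le M/2$.** Use Lemma 2.2 with $y_0=M_0/M$. A point of $S$ is charged at most $4\ln(M/M_0)$. Any other point of $Y$ is charged $m(S)/M$.

**Case 2: $M_0>M/2$.** Charge $1$ to each point of $Y\setminus B_Y(v,\Delta/8)$, and $0$ to the others. Let $b(e)=3$ on the edges inside $Y$ with a charged end, and $s(e)=h/c(e)$ on the cut edges. For uniform $t$ we have $\mathbf E\,s\le b/3$. By Markov's inequality, some $t$ gives both $\omega\cdot s\le\omega\cdot b$ and $\mu\cdot s\le\mu\cdot b\le3(M-M_0)$.

In both cases,
$$(\mu\cdot(s+b))^2=O\big(m(S)(M-M_0)\big).\tag{3}$$

**Lemma 3.1** *Every point receives total charge $O(\log N)$, and (H) holds.*

**Proof:** Fix $u$. Let $Y_1\supset\dots\supset Y_k$ be the heavy clusters at whose splits $u$ falls in $S$. Put $M_j=m(Y_j)$ for $j\le k$, and $M_j=\theta$ for $j>k$. The diameters halve along this sequence. So for $j+4\le k$, the cluster $Y_{j+4}$ lies in the ball of $Y_j$ about $u$ of radius $\mathrm{diam}(Y_j)/16$. Consequently $M_{j+4}\le M_0(Y_j)$ for every $j\le k$.

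A Case 1 charge at $Y_j$ is therefore at most $4\ln(M_j/M_{j+4})$. If $u$ is charged in Case 2, that ball about $u$ is disjoint from the heaviest ball. Hence $M_{j+4}\le M_j/2$, unless $j$ is one of the last four indices. By telescoping, the charges received in $S$ total at most $16\ln(4/\theta)+4$.

When $u\notin S$, its charge is at most $1$, and also at most $2m(S)/M\le2\ln(M/m(Y\setminus S))$. Except at the last such split, $m(Y\setminus S)\ge\theta$. These charges total at most $2\ln(4/\theta)+1$.

Finally, $\sum_{j\le k}(M_j-M_0(Y_j))\le\sum_{j\le k}(M_j-M_{j+4})\le16$. Multiply by $m(u)$ and sum over $u$. This bounds the sum of $m(S)(M-M_0)$ over all splits by $64$, and (3) gives (H). □

### 3.2 Covering a light cluster

We remove pieces from a light cluster $Y$, one per step. Let $Y'$ be the remaining set. In this subsection all sums are over edges inside $Y'$.

Given $\omega$, choose an outcome $U_0$ of $U$ with $\omega\cdot\mathrm{str}_{U_0}\le\omega\cdot\bar s$. Root it, and cut it at depths spaced $\Delta/32$ apart, with a uniform offset. This divides $Y'$ into pieces, each carried by a subtree of height at most $\Delta/32$. The ends of $e$ are separated with probability at most $32d_{U_0}(e)/\Delta$. Fix an offset for which
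$$\sum_{e\text{ separated}}\omega(e)\Delta/c(e)\le32\,\omega\cdot\bar s.$$

For a piece $C$, let $s_C(e)=\mathrm{str}_{U_0}(e)$ for edges inside $C$, and $s_C(e)=\Delta/c(e)$ for edges between $C$ and $Y'\setminus C$. Let $b_C(e)=65\bar s(e)$ on both kinds of edges. All other values are zero. Then
$$\sum_C\omega\cdot s_C\le65\,\omega\cdot\bar s\le\sum_C\omega\cdot b_C.$$
So some nonempty piece has $\omega\cdot s_C\le\omega\cdot b_C$. We remove it and keep its subtree.

Since $U_0$ dominates, $C$ has diameter at most $\Delta/16$, and hence mass less than $\theta$. Thus $\mu\cdot b_C\le65\kappa\,m(C)\le N^{-3}$. Each edge receives a light allowance at most once, so (L) holds. With Lemma 3.1, we get $b^*(e)=O(\bar s(e)+\log N)=O(L(e))$.

### 3.3 Assembling the tree

Define $\hat d(u,v)$ as follows. If $u$ and $v$ lie in one piece, use their distance in its subtree. Otherwise use the diameter of the cluster in which they were separated. Then $d\le\hat d$ and $\hat d(e)/c(e)\le8s^*(e)$. If $U$ is always an ultrametric, then $\hat d$ is an ultrametric, and we return it.

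In general, create a node for each cluster, identifying singleton clusters with their points. Join a heavy cluster $Y$ to each child $Y_1$ by an edge of length $\mathrm{diam}(Y)-\mathrm{diam}(Y_1)$. Join a light cluster $Y$ to the root of each of its subtrees by an edge of length $\mathrm{diam}(Y)/2$.

By induction, every point of $Y$ is at distance between $\mathrm{diam}(Y)/2$ and $\mathrm{diam}(Y)$ from the node of $Y$. Therefore $\hat d\le d_T\le2\hat d$, and Lemma 2.1 proves Theorem 2.1(a). □

## 4 Deterministic construction of spanning trees

### 4.1 Petals

A *cell* consists of a set $Y$ inducing a connected subgraph, a *center* $o\in Y$, and a *highway* $H$. The highway is a shortest path of $G[Y]$ starting at $o$, possibly with no edges. Let $\delta$ be distance in $G[Y]$ after the lengths on $H$ are halved, and let $D(v)=\delta(o,v)$. Subpaths of $H$ remain shortest under $\delta$.

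A spanning tree of $G[Y]$ is *good* if it contains $H$ and $d_T(o,v)\le4D(v)$ for all $v$. Here $d_T$ uses the original lengths. The following is a version of the construction in [2] that allows an arbitrary target.

**Lemma 4.1** *Let $w\in Y\setminus\{o\}$ and $R=D(w)$. There is a function $f$ with $f(w)\le0$ and $|f(u)-f(v)|\le2\delta(u,v)$ that has the following property. For every $\tau\in[0,R/24]$, the petal $P=\{f\le\tau\}$ and its complement can be made into cells such that:*

1. *$D\ge R/2$ on $P$.*
2. *The new distance from $v$ to its center equals $D(v)$ outside $P$, and is at most $D(v)-R/4$ on $P$.*
3. *One edge joins any good trees of the two cells into a good tree of $Y$.*

**Proof:** For a $\delta$-shortest path $Q$ from $o$ to a vertex $z$, put
$$f_Q(v)=\min_{p\in Q}\Big\{\tfrac12\big(D(z)-D(p)\big)+\big(D(p)+\delta(p,v)-D(v)\big)\Big\}.$$
This function is $2$-Lipschitz. The second bracket is at least $\max\{0,2(D(p)-D(v))\}$. Hence $f_Q(v)\ge(D(z)-D(v))/2$, with equality on $Q$.

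The triangle inequality gives two further facts. First, $f_Q$ does not increase along shortest paths from $o$. Second, if $p$ attains the minimum for $v$, then $f_Q\le f_Q(v)$ along a shortest path from $p$ to $v$.

Let $P=\{f_Q\le\tau'\}$ with $0\le\tau'<D(z)/2$. This set meets $Q$ in a final segment, starting at a vertex $o'$ with predecessor $o^-$. Both $P$ and its complement are connected, and distances from $o$ in the complement are unchanged. We give $P$ the center $o'$, give the complement the center $o$ and highway $H\setminus P$, and join them by $o^-o'$.

It remains to choose $Q$ and the highway of $P$, and to check the claims for $v\in P$. Let $p$ attain the minimum for $v$, and let $D'$ be distance from $o'$ in the new cell.

*Suppose $\delta(w,H)>R/12$.* Take $z=w$ and $f=f_Q$. Property 1 follows from the lower bound on $f_Q$.

We claim that $P$ misses $H$. Let $u\in H$, and write $f(u)=t_1+t_2$ for the two terms at a minimizer $p_u$. The shortest walk from $o$ through $p_u$ to $u$ has $\delta$-length $D(u)+t_2$. If its edges outside $H$ have total length $\xi$, its original length is $2(D(u)+t_2)-\xi$. This is at least $2D(u)$, because $H$ is shortest in the original lengths. So $\delta(p_u,H)\le\xi\le2t_2$. As $\delta(w,p_u)=2t_1$, we get $f(u)\ge\delta(w,H)/2>R/24$, proving the claim.

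Give $P$ the highway $Q[o',w]$. Since $f(v)<f(o^-)=(R-D(o^-))/2$,
$$D'(v)\le\tfrac12(D(p)-D(o'))+\delta(p,v)\le D(v)-\tfrac12\big(D(o^-)+D(o')\big).$$
This proves property 2. Also $D(o')=D(o^-)+c(o^-o')$, so
$$d_T(o,v)\le4D(o^-)+c(o^-o')+4D'(v)\le4D(v).$$

*Suppose $\delta(w,z)\le R/12$ for some $z\in H$.* Take $Q=H[o,z]$ and $f=f_Q-R/6$. Then $f(w)\le0$ and $\tau'=\tau+R/6\le5R/24$. On $P$ we have $D\ge D(z)-2\tau'\ge R/2$.

Give $P$ the part of $H$ from $o'$ onward as its highway. Then
$$D'(v)\le D(p)-D(o')+\delta(p,v)\le D(v)-D(o')+\tau'\le D(v)-R/4.$$
The joined tree contains $H$, so $d_T(o,v)\le2D(o')+4D'(v)\le4D(v)$, using $2\tau'\le D(o')$. □

### 4.2 One objective

The stretch bound in the next lemma is that of [13], and we claim no novelty for it. We need the tree to be good as well, so we give a full proof. Increase $n$ to $16$ if it is smaller.

**Lemma 4.2** *For every cell and all weights $\omega\ge0$ on its edges, a good tree with $\omega\cdot\mathrm{str}_T\le C_0\ln n\sum_e\omega(e)$ can be found in polynomial time, where $C_0\ge4$ is an absolute constant.*

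**Proof:** Normalize the total weight to $1$. In this proof only, let $m(v)=1/n+\sum_{e\ni v}\omega(e)$, so the total mass is at most $3$. We split cells by Lemma 4.1 until all are singletons. The resulting tree is good in every cell encountered.

*The target.* In the current cell, put $Z(t)=\{v:D(v)\le t\}$. For $u\ne o$, put $B(u)=\{v:\delta(u,v)\le2^{-8}D(u)\}$ and
$$\Lambda_i(u)=\ln\frac{m(Z(2^{i+1}D(u)))}{m(B(u))},\qquad A(u)=\sum_{i\ge0}2^{-i}\Lambda_i(u).$$
Then $0\le A(u)\le2\ln3n$. Choose $w$ minimizing $(1+A(w))/D(w)^4$, and let $R=D(w)$. The radius $\Delta=\max D$ satisfies $\Delta\le R(1+2\ln3n)^{1/4}$.

*The threshold.* We choose $\tau\in[R/48,R/24]$. Let $P_0$ be the petal at $R/48$. It contains $B(u)$ for every $u\in B(w)$.

Forbid thresholds that cut an edge of length at most $\Delta/n^4$. They have measure at most $\Delta/n^2<R/100$.

The *inner end* $u$ of an edge $e$ is the end with smaller $f$. If $e$ is cut, then $d_T(e)\le8D(u)+4c(e)$. So cut edges with $c(e)\ge D(u)$ have stretch at most $12$, and contribute at most $12$ over the whole construction.

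Call $e$ *active* if $\Delta/n^4<c(e)<D(u)$. Place an active edge in *band* $i\ge0$ if $2^{i-1}R\le D(u)<2^iR$. By property 1, every active edge that can be cut lies in a band. If it is cut, its stretch is at most $12\cdot2^iR/c(e)$.

Let $\chi_i(\tau)$ be the sum of $\omega(e)/c(e)$ over the cut edges of band $i$, and let $I_i(\tau)=\int_{R/48}^\tau\chi_i$. Let $J_i$ be the weight of the edges of band $i$ whose inner end is in $P$. Then $I_i(\tau)\le2J_i$. Put
$$Z_i=Z(2^{i+1}R),\qquad\eta_i=\frac{m(Z_i\setminus P_0)}{m(Z_i)}>0,\qquad\sigma_i=16^{-i}\eta_i\,m(B(w)).$$
Every edge contributing to $I_i$ has its other end in $Z_i\setminus P_0$. So $I_i\le2\eta_im(Z_i)$, and
$$\int_{R/48}^{R/24}\frac{\chi_i}{\sigma_i+I_i}\,d\tau\le\ln\Big(1+\frac{2\cdot16^i\,m(Z_i)}{m(B(w))}\Big)\le3\cdot2^i(1+A(w)).$$
Hence the inequality
$$R\chi_i\le1000\cdot4^i(1+A(w))(\sigma_i+2J_i)$$
fails on a set of measure at most $3\cdot2^{-i}R/1000$. These sets and the forbidden thresholds have total measure less than $R/48$. Choose a permitted $\tau$ at which the inequality holds for all $i$. The weighted stretch of the active cut edges is then
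$$O\Big((1+A(w))\sum_i8^i(\sigma_i+J_i)\Big).\tag{4}$$

*Charging one split.* If $u$ is the inner end of an edge in band $i$, the choice of $w$ gives
$$8^i(1+A(w))\le16(1+A(u))\,R/D(u).$$
For $u\in B(w)$, we have $B(u)\subseteq P_0\cap Z_i$ and $Z_i\subseteq Z(2^{i+2}D(u))$. Therefore $\eta_i\le\min\{1,\Lambda_{i+1}(u)\}$, and
$$(1+A(w))\sum_i2^{-i}\eta_i\le32(1+A(u))\min\{1,A(u)\}\le64A(u).$$
Also $R/D(u)\ge1/2$ on $B(w)$. Let $\omega_{\rm act}(u)$ be the weight of the active edges with inner end $u$. We conclude that (4) is
$$O\Big(\sum_{u\in P}\frac R{D(u)}\big(m(u)A(u)+\omega_{\rm act}(u)\big)\Big).\tag{5}$$

*Summing the charges.* Fix $u$, and consider the splits at which $u\in P$. Such a split has *level* $j$ if $2^j\le D(u)<2^{j+1}$. By properties 1 and 2, the values $R/D(u)$ sum to at most $6$ within each level.

An edge $e$ can be active with inner end $u$ only when $c(e)<D(u)<n^4c(e)$. This covers $O(\log n)$ levels, so the terms $\omega_{\rm act}$ in (5) total $O(\log n)$.

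Now fix $i$. Let $\Gamma(j)$ be the largest value of $m(Z(2^{i+1}D(u)))$ at these splits of level at most $j$, or $m(u)$ if there are none. This function is nondecreasing, with values in $[1/n,3]$.

Compare a split of level $j$ with one of level at most $j-i-12$, which must come later. In the later cell, $Z(2^{i+1}D(u))$ lies within distance $2^{j-9}$ of $u$. Distances in the earlier cell are at most twice as large, so this set lies in the earlier $B(u)$. Hence at level $j$,
$$\Lambda_i(u)\le\ln\frac{\Gamma(j)}{\Gamma(j-i-12)}.$$
These bounds sum over $j$ to at most $(i+12)\ln3n$. So the sum of $A(u)R/D(u)$ over the splits is at most $6\sum_i2^{-i}(i+12)\ln3n=O(\log n)$. Multiplying by $m(u)$ and summing over $u$ finishes the proof. □

### 4.3 Many objectives

We prove Theorem 2.1(b). Put $N=C_0\ln n$, $\theta=N^{-4}$ and $m(v)=1/n+\sum_{e\ni v}\mu(e)$. Start with the cell $V$, with any center and an empty highway. A cell with at least two vertices is heavy if its mass is at least $\theta$, and light otherwise.

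A light cell $Y$ is completed in one step by Lemma 4.2. On its edges, $s$ is the stretch and $b=N$. Since $\mu\cdot b\le N\,m(Y)\le N^{-3}$ and the light cells are disjoint, (L) holds.

In a heavy cell, apply Lemma 4.1 with $w$ maximizing $D$. Put $h=R/96$ and $y_0=1/(3n)$. If $\{f/2\le h\}$ has at most half the mass, apply Lemma 2.2 to $F=f/2$. Otherwise apply it to $F=2h-f/2$.

In the first case $w\in W_0$, and in the second $o\in W_0$. In both cases $m(W)\le m(Y)/2$, and either $W$ or its complement is a petal allowed by Lemma 4.1. We split there. The final tree is good in this cell, so a cut edge has stretch at most $8R/c(e)=768s(e)$.

Each pair of vertices is separated at most once, so
$$\sum m(W)m(Y)\le2\sum m(W)m(Y\setminus W)\le m(V)^2\le9.$$
This proves (H).

Fix a vertex $u$. When $u\notin W$, it is charged $y\le\ln(m(Y)/m(Y\setminus W))$, and these charges total at most $\ln3n$. When $u\in W$, it is charged at most $2\rho(y)$, and the mass of its cell at least halves. The last charge of this kind is $O(\log n)$. At each earlier one $m(W)\ge\theta$, so $\rho(y)\le(m(Y)/\theta)^{1/4}$. These bounds form a geometrically decreasing sequence with sum $O(\theta^{-1/4})=O(\log n)$.

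Thus $b^*=O(\log n)$, and Lemma 2.1 proves Theorem 2.1(b). □

**Lower Bounds:** We prove Theorem 1.3. Every dominating tree of a square grid has average edge stretch $\Omega(\log n)$ [3, 15]. Taking all objectives uniform on the edges gives $\alpha_i=\Omega(\log n)$.

For the other bound we adapt the cycle example of [18, 9]. Put $\ell=\sum_i1/\alpha_i$. Form a cycle from three arcs, each with edges of lengths $1/\alpha_1,\dots,1/\alpha_r$. Objective $i$ has unit weight on the three edges of type $i$. In both examples, pendant vertices bring the size to $n$.

In a dominating tree $T$, let $z$ be the median of the three arc endpoints. Each arc contains an edge $e_j$ whose tree path passes through $z$. One end $p_j$ of that edge is within $d_T(e_j)/2$ of $z$.

Three points at pairwise cycle distance less than $\ell$ lie in an interval shorter than $\ell$, and such an interval cannot meet all three arcs. So two of the $p_j$ are at distance at least $\ell$, and some $d_T(e_j)\ge\ell$. If this edge has type $i$, the ratio on objective $i$ is at least $\ell\alpha_i/3$. Hence $\ell\le3$. □

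Deleting one cycle edge, with probability proportional to its length, gives expected stretch at most $2$. So the additive term in Theorem 1.1 is also necessary.

## 5 The minimum communication cost spanning tree problem

This problem asks for a spanning tree minimizing $\mathsf{cost}_x$. In the metric case, $G$ is the complete graph of a metric. With $r$ classes of traffic, Theorem 1.2 serves each within $O(r+\log n)$ of its shortest path cost. Theorem 1.1 also transfers any better approximation for one class.

**Corollary 1** *Suppose the metric problem has a polynomial time $\gamma$-approximation. Given $r$ objectives and positive budgets $\beta_i$ that some spanning tree of the metric meets simultaneously, we can find in polynomial time one with $\mathsf{cost}_{x_i}=O(\gamma+r)\beta_i$ for all $i$.*

**Proof:** For a tree $T$, let $v(T)=(\mathsf{cost}_{x_i}(T)/\beta_i)_i$. Keep the sum $z$ of $v(T)-2\gamma\mathbf1$ over the trees found so far. In each round, choose a probability vector $\pi$ proportional to the positive part $z^+$, or arbitrary if $z^+=0$. Run the algorithm on $\sum_i(\pi_i+1/r)x_i/\beta_i$.

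The optimum is at most $2$, so the output has $\langle\pi,v\rangle\le2\gamma$ and $\sum_iv_i\le2\gamma r$. As in (2), $\|z^+\|^2$ grows by at most $(4\gamma r)^2$. After $r^2$ rounds, the uniform distribution on the outputs has expected costs at most $6\gamma\beta_i$.

Apply Theorem 1.1, noting that $\mathsf{cost}_{x_i}(G)\le\beta_i$. Gupta's theorem [12] replaces the result by a dominating tree on $V$, increasing distances by a factor of at most $8$. Finally, shorten each edge to its metric length. □

The guarantees for prescribed objectives can also be combined with the usual guarantee in expectation.

**Corollary 2** *For any $r$ objectives, $G$ has a random spanning tree with expected stretch $O(\log n)$ on every edge, all of whose outcomes have ratio $O(r+\log n)$ on each objective.*

**Proof:** Add an arbitrary objective $x_0$, and apply Theorem 1.2 with $\alpha_0=2$ and $\alpha_i=2r$. So among the spanning trees meeting the $r$ bounds, one has ratio $O(\log n)$ on $x_0$. The minimax theorem, used as in [3, 8], gives the distribution. □

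## 6 Conclusions

Preserving $r$ weighted sums of distances with one tree costs an additive $\Theta(r)$ for $r\le n$. For dominating trees the upper bound holds on every metric, relative to any random embedding. For spanning trees we proved only the worst-case bound, and we do not know whether Theorem 1.1 holds when both $U$ and $T$ must be spanning trees of $G$. A second question exchanges the two weight functions of [7]: how well can one spanning tree preserve a single objective under $r$ different length functions?
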